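# Multiply robust estimation without positivity in longitudinal studies under control-based imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under jump-to-reference (J2R), the outcomes of treated participants who drop out are predicted from controls with the same history. Liu, Yang, Zhang and Liu (2021) constructed a multiply robust estimator of the resulting treatment effect. They assume that all propensity scores and response probabilities, including those that condition on past outcomes, are bounded away from 0 and 1. Randomization does not ensure this, and it fails for Gaussian outcomes once the drug has an early effect. We remove the assumption. Each product of nuisance errors in their remainder is replaced by an explicit modulus determined by the distribution of the weights. An estimator that receives no information about overlap attains this modulus, and a matching lower bound holds for every degree of overlap. If the weights have $q>2$ moments, each sum $c_1+c_2$ of convergence exponents becomes $\max(c_1,c_2)+(1-2/q)\min(c_1,c_2)$. Faster rates are attainable when the nuisance functions range over known classes, but poor overlap can then compound across visits. With $t$ visits, knowing the outcome regressions up to two candidates gives $n^{1/2}$-consistency if $(1-1/q)^t>1/2$, and can fail to do so if $(1-1/q)^t<1/2$.

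**Keywords:** Jump-to-reference, longitudinal clinical trial, minimax rate, semiparametric theory, weak overlap.

## 1 Introduction

Participants in longitudinal trials often stop treatment before the last visit. Control-based imputation defines a treatment effect in this situation by letting treated dropouts continue as comparable controls would (Carpenter et al., 2013). Any nonparametric analysis therefore depends on finding controls who resemble those dropouts and who remain under observation.

Liu et al. (2021) derived the efficient influence function (EIF) $\varphi$ of the J2R effect $\tau$ and used it to build an estimator. Their Theorem 7 and Corollary 2 expand its error as an average of $\varphi$ plus a remainder of order $n^{-c}$, where

$$c=\min(c_e+c_\mu,\ c_e+c_\pi,\ c_\mu+c_\pi,\ c_e+c_g).\tag{1}$$

The four exponents are the convergence rates of the fitted propensity scores, response probabilities, outcome means and pattern means.

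That theorem assumes strict positivity at every visit. In particular, the probability of belonging to the treated arm *given the outcomes observed so far* must stay in $(\varepsilon,1-\varepsilon)$. If the drug shifts the mean of a Gaussian outcome at the first visit, the logit of this probability is linear in that outcome, so no such $\varepsilon$ exists. Response probabilities can also approach zero among patients who respond poorly.

Two lines of work bear on the problem. The first treats weak overlap at a single time point. The efficiency bound may be infinite (Khan and Tamer, 2010), and weighted estimators may have non-Gaussian limits (Ma and Wang, 2020). Dorn (2025) gives conditions on uniform nuisance rates under which thresholded doubly robust estimators are asymptotically normal. Hirshberg and Wager (2021) and Mou et al. (2023) weaken overlap by using a convex class of outcome regressions.

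The second line studies the remainder under positivity or a similar nondegeneracy condition. It includes sequential double robustness (Luedtke et al., 2017; Rotnitzky et al., 2017) and the optimality of product rates for black-box fits (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Gu et al. (2026) and Gu (2026) improve on the product at a single time point when the learner classes are known. Hu and Simchi-Levi (2026) prove a matching lower bound for the partial linear model, and list several nuisance functions and weak identification as open directions.

We obtain the following results for any fixed number of visits, with no quantitative positivity assumption:

- **(a)** An explicit estimator satisfies the expansion of Liu et al., with each product of errors replaced by a modulus $\Omega$. It adapts to the unknown overlap and recovers (1) under positivity (Theorem 1).
- **(b)** Known nuisance classes allow a smaller remainder, again expressed through $\Omega$ (Theorem 2).
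- **(c)** The rate in (a) is minimax for every overlap curve, and each term of the rate in (b) is necessary (Theorem 3).
- **(d)** When only the outcome regressions are modeled, the overlap curve is composed with itself once per visit, and this loss is unavoidable (Theorem 4).

Section 2 introduces the modulus in cross-sectional studies. Section 3 gives the longitudinal upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Web Appendices.

## 2 Cross-sectional studies

We write $Pu$ for the expectation of $u$ under $P$ and $\mathbb P_n$ for the sample average. The letter $C$ denotes a positive constant that depends only on the number of visits.

Consider first one follow-up visit, with covariates $X$, propensity score $e(X)$ and response probabilities $\pi_1(a,X)$. The EIF contains three weights. Treated participants carry $1/e(X)$. Responding controls carry $1/[\{1-e(X)\}\pi_1(0,X)]$ for the control mean, and $1-\pi_1(1,X)$ times this weight for the treated mean. We call the participants who carry a weight $W$ its *donors*, and let $J$ indicate them.

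**Definition 1.** An *overlap curve* is a continuous, concave, nondecreasing function $\Phi:[0,\infty)\to[0,1]$ with $\Phi(0)=0$ and $\Phi(1)=1$. The pair $(J,W)$ *obeys* $\Phi$ if

$$P(JWu)\le\Phi\{P(Ju)\}\quad\text{for all measurable }0\le u\le1.\tag{2}$$

Thus donors who form a fraction $x$ of the population never stand in for more than a fraction $\Phi(x)$. Equivalently, $\Phi$ bounds the receiver operating characteristic curve for separating the represented population from its donors.

The bias of an EIF-based estimator is roughly an integral of a weight, times its relative error, times a regression error. This suggests defining

$$\Omega(\alpha,\beta)=\sup\Big\{\int_0^1\Phi'uv:\ 0\le u,v\le1,\ \int_0^1u^2\le\alpha^2,\ \int_0^1v^2\le\beta^2\Big\}.\tag{3}$$

**Lemma 1.** *The modulus $\Omega$ is symmetric and nondecreasing, and $\Omega(K\alpha,\beta)\le K\Omega(\alpha,\beta)$ for $K\ge1$. If $\Phi_1\le K\Phi_2$, their moduli satisfy $\Omega_1\le K\Omega_2$. For $0<\beta\le\alpha\le1$, $\Omega(\alpha,\beta)$ is within a factor of 2 of*

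$$\Phi(\beta^2)+\beta\Big\{\int_{\beta^2}^{\alpha^2}\Phi'(x)^2dx\Big\}^{1/2}.$$

**Example 1.** If $P(JW^q)<\infty$, Hölder's inequality gives (2) with $\Phi(x)=1\wedge Kx^{1-1/q}$ for some $K\ge1$. For this curve and $\beta\le\alpha\le1$,

$$\Omega(\alpha,\beta)\asymp\begin{cases}\alpha^{1-2/q}\beta,&2<q\le\infty,\\ \beta\{1+\log(\alpha/\beta)\}^{1/2},&q=2,\\ \beta^{2-2/q},&1<q<2.\end{cases}$$

Bounded weights correspond to $q=\infty$ and give the usual product $\alpha\beta$.

The theorems below cover the cross-sectional study as the case $t=1$.

## 3 Longitudinal data with monotone missingness

### 3.1 The estimand and its EIF

We observe $n$ independent copies of $V=(X,A,R_1,R_1Y_1,\dots,R_t,R_tY_t)$. Here $X$ is Euclidean, $A$ is the binary treatment, and the response indicators satisfy $1=R_0\ge R_1\ge\dots\ge R_t$. Let $H_s=(X,Y_1,\dots,Y_s)$ and let $D=\sum_{s=0}^tR_s$ be the dropout time.

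A *regression system* $f=(f_0,\dots,f_t)$ consists of functions $f_s(U_s)\in[-1,1]$, with the convention $f_{t+1}=Y_t$. The stages $s=0,\dots,t$ are as follows.

| Stage | History $U_s$ | At risk $I_s$ | Label | Donor $J_s$ | Target $N_s(f)$ |
|---|---|---|---|---|---|
| $s=0$ | $X$ | $1$ | $A$ | $A$ | $f_D$ |
| $s\ge1$ | $H_{s-1}$ | $R_{s-1}$ | $(A,R_s)$ | $(1-A)R_s$ | $f_{s+1}$ |

Let $p_s$ be the vector of label probabilities given $U_s$ and $I_s=1$, and let $d_s=E(J_s\mid U_s,I_s=1)$. These are determined by the propensity scores $e(H_{s-1})$ and response probabilities $\pi_s(a,H_{s-1})$ of Liu et al.

**Assumption 1.** (a) $E(Y_t^2\mid H_{t-1},A,R_t=1)\le1$. (b) Almost surely, $d_0>0$, $d_1>0$, and $d_s>0$ for controls at risk at visit $s$ and for treated participants with $D=s$.

Part (a) holds after rescaling for bounded scores, and for Gaussian outcomes with bounded means and variances. Part (b) only ensures that the regressions are defined where they are used. Both parts are preserved by mixing laws, and all laws below satisfy them.

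Define the true system $m$ backward by $m_s=E\{N_s(m)\mid U_s,J_s=1\}$, and put

$$\tau=P(m_0-m_1).$$

In the notation of Liu et al., $m_s=\mu_t^0(H_{s-1})$ for $s\ge1$, and

$$m_0=\pi_1(1,X)\sum_{s=1}^tg^1_{s+1}(X)+\{1-\pi_1(1,X)\}\mu_t^0(X).\tag{4}$$

Hence $\tau$ is the functional that identifies the J2R effect in their Theorem 5(a).

A *route* is a sequence of stages of the form $(1,\dots,s)$, $(0)$ or $(0,k,k+1,\dots,s)$. The last form describes a treated participant who drops out at visit $k$ and is then represented by controls. In sums over routes, $s$ is always the last stage of $\gamma$. Write $\gamma^-$ for $\gamma$ with that stage deleted. Define the entry indicator

$$Z_\gamma=\begin{cases}1,&\gamma\text{ has one stage},\\ A\,1\{D=s\},&\gamma=(0,s),\\ J_{s-1},&\text{otherwise},\end{cases}$$

and let $z_\gamma=E(Z_\gamma\mid U_s,I_s=1)$, which is a sum of entries of $p_s$. The weights are $W_\emptyset=1$ and $W_\gamma=W_{\gamma^-}z_\gamma/d_s$. Ratios with a zero denominator are set to zero. For nonnegative functions $u$ of $U_s$,

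$$P(J_sW_\gamma u)=P(Z_\gamma W_{\gamma^-}u).\tag{5}$$

We say that $P$ *has overlap* $\Phi$ if every pair $(J_s,W_\gamma)$ obeys $\Phi$. Every law has some overlap curve, since (5) gives $P(J_sW_\gamma)\le1$.

Let $\sigma_\gamma=1$ if $\gamma$ starts at 0, and $\sigma_\gamma=-1$ otherwise. For working weights $w$, define

$$\phi(w,f)=f_0-f_1+\sum_\gamma\sigma_\gamma J_sw_\gamma\{N_s(f)-f_s\}.$$

Then $\varphi=\phi(W,m)-\tau$ is the EIF in Theorem 6 of Liu et al.

### 3.2 An EIF-based estimator with clipped weights

For working probabilities $p'$ and a regression system $f$, let $\rho_s=E\{N_s(f)\mid U_s,J_s=1\}-f_s$. We measure errors by

$$h_s^2=\tfrac12\max_{k\le s}P\big(I_k|\sqrt{p_k'}-\sqrt{p_k}|^2\big),\qquad r_s^2=\tfrac14\max_{k\ge s}P(J_k\rho_k^2).$$

Both lie in $[0,1]$. The first is a Hellinger error, whose square is bounded by the largest excess log-loss. The second measures each regression against the target to which it is fitted, among the donors. Neither involves an inverse probability.

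Weight truncation is a familiar device (Ionides, 2008). We apply it at every step of a route. For $b\ge1$, compute $z'_\gamma,d'_s$ from $p'$ and set

$$w^b_\emptyset=1,\qquad w^b_\gamma=\min\big(b,\ w^b_{\gamma^-}z'_\gamma/d'_s\big).\tag{6}$$

Given levels $b_0,\dots,b_t$, we use $w_\gamma=w_\gamma^{b_s}$ for the routes ending at $s$.

The analyst supplies bounds $\alpha_s$ on the errors $h_s$ and divides the sample into three equal folds.

1. Fit $(p',f)$ on the first fold, by any method.
2. On the second fold, choose $b_s$ as the smallest $b\in\{1,2,4,\dots\}$ with the following property: for every route $\gamma$ ending at a stage $k\le s$, the proportion of participants with $J_k=1$ and $w^b_\gamma\ge b/4$ is at most $\alpha_s^2$.
3. Average $\phi(w,f)$ over the third fold.

Rotating the folds and averaging, as in cross-fitting (Chernozhukov et al., 2018), gives $\widehat\tau$. The procedure does not use $\Phi$.

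### 3.3 Multiple robustness

**Theorem 1.** *Let $P$ have overlap $\Phi$, let $\alpha_s,\beta_s\in[n^{-1/2},1]$, and put*

$$\mathrm{Rem}=\sum_{s=0}^t\Omega(\alpha_s,\beta_s).$$

*(a) If the fits satisfy $h_s=o_P(\alpha_s)$ and $r_s=O_P(\beta_s)$ for all $s$, then*

$$\widehat\tau=\tau+\mathbb P_n\varphi+O_P(\mathrm{Rem}).$$

*(b) If $(p',f)$ is nonrandom with $h_s\le\alpha_s$ and $r_s\le\beta_s$, and $b_s=2\Phi(\alpha_s^2)/\alpha_s^2$, then*

$$E|\mathbb P_n\phi(w,f)-\tau-\mathbb P_n\varphi|\le C\,\mathrm{Rem}.$$

*(c) $E|\mathbb P_n\varphi|\le C\,\Omega(1,n^{-1/2})$.*

*(d) If in (a) $\mathrm{Rem}=o(n^{-1/2})$ and $P\varphi^2<\infty$, then $n^{1/2}(\widehat\tau-\tau)\to N(0,P\varphi^2)$ in distribution. The sample variance of the cross-fitted scores is then consistent for $P\varphi^2$.*

Parts (a)–(c) remain valid when the EIF has infinite variance. No Donsker condition is needed.

**Corollary 1.** *Suppose every weight has a finite $q$th moment among its donors, where $2<q\le\infty$. Suppose the propensity scores and response probabilities have Hellinger errors $o_P(n^{-c_e})$ and $o_P(n^{-c_\pi})$. Suppose the outcome and pattern means have $L_2$ errors $O_P(n^{-c_\mu})$ and $O_P(n^{-c_g})$ among those at risk, with all exponents in $[0,1/2]$. Take $\alpha_0=n^{-c_e}$ and $\alpha_s=n^{-(c_e\wedge c_\pi)}$ for $s\ge1$. Then $\widehat\tau=\tau+\mathbb P_n\varphi+O_P(n^{-c(q)})$, where*

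$$c(q)=\min(c_e\oplus c_\mu,\ c_e\oplus c_\pi,\ c_\mu\oplus c_\pi,\ c_e\oplus c_g),\qquad x\oplus y=(x\vee y)+\Big(1-\frac2q\Big)(x\wedge y).$$

Under strict positivity, $q=\infty$ and the Hellinger and $L_2$ errors are equivalent, so $c(q)$ is exactly (1). If all four exponents coincide, the familiar threshold $1/4$ becomes $q/\{4(q-1)\}$.

**Example 2.** Consider a randomized trial whose control response probabilities are bounded below. Suppose each outcome is conditionally normal, with a bounded mean and a fixed variance common to both arms. Every weight is at most a constant times a product of Gaussian likelihood ratios with bounded shifts, so it has all moments. Letting $q\to\infty$ shows that $c>1/2$ in (1) suffices for Theorem 1(d). The positivity assumption of Liu et al. fails here whenever the arm means differ before the last visit.

### 3.4 Multiple robustness over known classes

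Theorem 1 uses a single fit of each nuisance function. We now allow an arbitrary model $\mathcal M$, described by how well finite lists approximate it.

A *cover of size $\delta$ and accuracy $(\alpha_s,\beta_s)_{s=0}^t$* is a list of at most $\exp(n\delta^2)$ pairs $(p',f)$ with the following property. For each $P\in\mathcal M$, some pair in the list has $h_s\le\alpha_s$ and $r_s\le\beta_s$ for all $s$. Accuracy 1 imposes no restriction.

**Theorem 2.** *Let $\mathcal M$ be a dominated model all of whose finite mixtures have overlap $\Phi$. Let $n^{-1/2}\le\delta_0\le\dots\le\delta_L\le\delta_{L+1}=1$. For $l=0,\dots,L$, suppose $\mathcal M$ has a cover of size $\delta_l$ with accuracies $\alpha_{ls},\beta_{ls}\in(0,1]$. Put*

$$\mathcal R=\Omega(\delta_0,\delta_0)+\sum_{l=0}^L\sum_{s=0}^t\Omega(\alpha_{ls}\wedge\delta_{l+1},\ \beta_{ls}\wedge\delta_{l+1}),\qquad \bar\delta=\min_l\max_s(\delta_l\vee\alpha_{ls}\vee\beta_{ls}).$$

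*Then there is an estimator $\widetilde\tau$ such that, for every $P\in\mathcal M$,*

$$E_P|\widetilde\tau-\tau-\mathbb P_n\varphi|\le C\{\mathcal R+\Omega(\bar\delta,n^{-1/2})\},\qquad E_P|\widetilde\tau-\tau|\le C\{\mathcal R+\Omega(1,n^{-1/2})\}.$$

By Lemma 1, $\Omega(\bar\delta,n^{-1/2})=o(n^{-1/2})$ whenever $\int\Phi'^2<\infty$ and $\bar\delta\to0$, however slowly.

For comparison with earlier work, take one class for the probabilities and one for the regressions. Order them so that their sizes are $\delta\le\delta'$, with approximation errors $a$ and $a'$. Two covers give

$$\mathcal R\le C\{\Omega(\delta,\delta)+\Omega(a\wedge\delta',\delta')+\Omega(a,a')\}.$$

For bounded weights this has the order found by Gu (2026) and Hu and Simchi-Levi (2026) in the partial linear model. They measure size by local Rademacher complexity rather than by covering numbers.

**Corollary 2.** *In Theorem 2, let $\Phi(x)=1\wedge Kx^{1-1/q}$ with $q>2$. Suppose the functions $\arcsin\sqrt e$, $\arcsin\sqrt\pi$, $\mu$ and $g$ lie in known classes with sup-norm log covering numbers $O(u^{2-1/c_x})$ at radius $u$. Here $c_x\in[0,1/2)$ for $x=e,\pi,\mu,g$, and $c_x=0$ means no restriction. If*

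$$c^*=2\min(c_e\vee c_\mu,\ c_e\vee c_\pi,\ c_\mu\vee c_\pi,\ c_e\vee c_g)>1/2,$$

*then some estimator has risk $O(n^{-1/2}+n^{-(1-1/q)c^*})$ uniformly over $\mathcal M$.*

The usual estimation rate for such a class is $n^{-c_x}$, and $(1-1/q)c^*\ge c(q)$. The next result verifies the condition on mixtures from the members of the model.

**Proposition 1.** *Suppose every law in $\mathcal M$ has overlap $\Phi$. Then every finite mixture has overlap $\Phi^{\circ t}$, the $t$-fold composition. If also $\varepsilon\le e(X)\le1-\varepsilon$ and $\pi_s(0,\cdot)\ge\varepsilon$ throughout $\mathcal M$, then every finite mixture has overlap $1\wedge K\Phi$, where $K$ depends only on $t$ and $\varepsilon$.*

The second statement uses the structure of J2R. A route changes arms at most once, so poor overlap between the arms is paid for only once.

## 4 Optimality

**Theorem 3.** *Fix an overlap curve $\Phi$, a stage $s$, $\delta\in[n^{-1/2},1]$ and $\alpha,\beta\in(0,\delta]$. There are a model with at most $\exp(n\delta^2)$ laws and a pair $(p',f)$ such that:*

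*(a) all mixtures have overlap $x\mapsto\Phi(11x)$;*

*(b) under each law, $h_t\le\alpha$, $r_0\le\beta$, $h_k=0$ for $k<s$, and $r_k=0$ for $k>s$;*

*(c) every estimator $T$ has $\max_PE_P|T-\tau|\ge\Omega(\alpha,\beta)/C$.*

*There is also a two-law model that satisfies (a), and (b) with $\alpha=0$ and $\beta=n^{-1/2}$, whose minimax risk is at least $\Omega(1,n^{-1/2})/C$.*

Replacing $\Phi(x)$ by $\Phi(11x)$ changes the modulus by a factor of at most 11. Theorem 1(b,c) and Theorem 3 with $\delta=1$ therefore give the exact rate.

**Corollary 3.** *Let $\alpha_0\le\dots\le\alpha_t$ and $\beta_0\ge\dots\ge\beta_t$ lie in $[n^{-1/2},1]$. Let $\mathcal P(p',f)$ contain the laws with overlap $\Phi(11x)$ for which $h_s\le\alpha_s$ and $r_s\le\beta_s$ for all $s$. Then, with constants depending only on $t$,*

$$\sup_{(p',f)}\ \inf_T\ \sup_{P\in\mathcal P(p',f)}E_P|T-\tau|\ \asymp\ \Omega(1,n^{-1/2})+\sum_{s=0}^t\Omega(\alpha_s,\beta_s).$$

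Each term of $\mathcal R$ is also necessary, provided the accuracies are ordered in $s$ in this way and are nonincreasing in $l$. Apply Theorem 3 with $\delta=\delta_{l+1}$, $\alpha=\alpha_{ls}\wedge\delta$ and $\beta=\beta_{ls}\wedge\delta$. Its single pair is a cover at levels up to $l$, and the true nuisance functions form a cover at higher levels. For the first term, take $\alpha=\beta=\delta=\delta_0$. Thus the risk bound in Theorem 2 is sharp in the worst case up to a factor $C(L+1)$. It is sharp up to a constant when its terms decay geometrically away from the largest.

The last result shows that the mixtures in Theorem 2 cannot be replaced by the members of the model.

**Theorem 4.** *For every overlap curve $\Phi$ and every $n$, there is a finite model with the following properties. Each law has overlap $1\wedge C\Phi$, the true regression system is one of two known systems, and the minimax risk is at least $\Phi^{\circ t}(1/n)/C$.*

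*In particular, let $\theta=1-1/q\in(0,1)$ with $\theta^t\ne1/2$, and let $K$ be large enough. Consider dominated models whose members have overlap $1\wedge Kx^\theta$ and whose regression system is one of two known systems. Their worst-case minimax risk is of order*

$$n^{-\min(1/2,\ \theta^t)}.$$

With known probabilities, $q>2$ suffices for $n^{1/2}$-consistency by Theorem 1. With two candidate outcome models, the threshold is $q=1/(1-2^{-1/t})$, about 7.7 for five visits. The two sides of multiple robustness therefore need different amounts of overlap. A related obstruction, caused by state aggregation, is known in offline reinforcement learning (Foster et al., 2022; Jia et al., 2024), and our construction borrows that idea.

## 5 Conclusion

Strict positivity can be removed from the multiply robust theory for J2R. One modulus describes both the sampling error and the nuisance remainder, and the resulting rate is minimax for every overlap curve.

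The results have limitations. Assumption 1(a) is a moment bound that Liu et al. do not impose in this form. The estimator $\widehat\tau$ needs upper bounds on the errors of the fitted probabilities, and its finite-sample behavior has not been studied numerically. Theorem 2 proves existence and supplies no efficient algorithm. Finally, the lower bounds are worst-case statements for a given curve. At a particular law, cancellation between the weights for the two arm means may allow a smaller error.

# Supplementary Materials

## Web Appendix A. Preliminary results

### A.1 Proof of Lemma 1

Symmetry and monotonicity are immediate, and the scaling bound follows on dividing $u$ by $K$. Let $u^*,v^*$ be decreasing rearrangements and let $|\cdot|$ denote Lebesgue measure. Since $\int_B\Phi'\le\Phi(|B|)$,

$$\int\Phi'uv\le\int_0^1\!\!\int_0^1\Phi(|u>y|\wedge|v>z|)\,dy\,dz=\int\Phi'u^*v^*.\tag{S1}$$

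So $\Omega$ is the supremum of the middle expression, which proves the comparison between curves.

Let $N^2=\int_{\beta^2}^{\alpha^2}\Phi'^2$, with $\Phi'$ the right derivative. Split the integral in (3) at $\beta^2$ and $\alpha^2$. The three pieces are at most $\Phi(\beta^2)$, $\beta N$ and $\Phi'(\alpha^2)\alpha\beta$. The last is at most $\Phi(\beta^2)+\beta N$, because $\alpha\le\beta+(\alpha^2-\beta^2)^{1/2}$.

Conversely, $u=v=1_{[0,\beta^2]}$ gives $\Phi(\beta^2)$. If $\beta N>\Phi(\beta^2)$, then $u=1_{[\beta^2,\alpha^2]}$ and $v=\beta\Phi'u/N$ are feasible and give $\beta N$. ∎

Taking multiples of $1_{[0,\alpha^2]}$ in (3) also gives

$$\Phi(\alpha^2)\min(1,\beta/\alpha)\le\Omega(\alpha,\beta)\qquad(0<\alpha\le1).\tag{S2}$$

### A.2 Errors along a route

For the rest of this appendix, the law $P$ and the working functions may be random. Each realization of $P$ has overlap $\Phi$. Given these random elements, $V$ is drawn from $P$, and $E$ averages over everything. Functions of $V$ may depend on the random elements.

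**Lemma S1.** *Let $\gamma$ end at $s$, and let $\gamma_1$ be a nonempty initial segment of $\gamma$ ending at $k$. Let $\zeta$ be either $J_k$ or $Z_{\gamma_1}$. Suppose $0\le u,v\le1$, $u$ is a function of $U_k$, $E(\zeta u^2)\le\alpha^2$ and $E(J_sv^2)\le\beta^2$. Then $E(J_sW_\gamma uv)\le2\Omega(\alpha,\beta)$.*

*Proof.* By Jensen's inequality, (2) holds with $E$ in place of $P$. It also holds for the empty route, with $J=W=1$. The layer-cake argument in (S1) then gives, for any route and any $u_1,u_2\in[0,1]$,

$$E(JWu_1u_2)\le\Omega\big[\{E(Ju_1^2)\}^{1/2},\{E(Ju_2^2)\}^{1/2}\big].\tag{S3}$$

Put $\kappa=\beta/\alpha$. Considering the cases $v\le\kappa u$ and $v>\kappa u$ shows that

$$uv\le u\min(1,\kappa u)+v\min(1,v/\kappa).$$

The second term contributes at most $\Omega(\alpha,\beta)$ by (S3).

Call the first term $G$. An entry indicator is bounded by the donor indicator of the preceding stage of its route. Repeated use of (5) therefore gives

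$$E(J_sW_\gamma G)\le E(J_kW_{\gamma_1}G)=E(Z_{\gamma_1}W_{\gamma_1^-}G).$$

Apply (S3) to $\zeta u$ and $\zeta\min(1,\kappa u)$, on the route $\gamma_1$ if $\zeta=J_k$ and on $\gamma_1^-$ otherwise. ∎

Let $W^b_\gamma\le W_\gamma$ denote (6) computed from the true probabilities. Call a nonrandom level $b\ge1$ *$(\alpha,K)$-admissible at stage $s$* if

$$b\alpha^2\le K\Phi(\alpha^2)\quad\text{and}\quad P(J_k=1,W^b_\gamma=b)\le K\alpha^2$$

for every route ending at a stage $k\le s$. Since $\Phi(x)/x$ is nonincreasing, (2) implies

$$P\{J_s=1,\ W_\gamma\ge2\Phi(x)/x\}\le x\qquad(0<x\le1).\tag{S4}$$

Hence $b(\alpha)=2\Phi(\alpha^2)/\alpha^2$ is always $(\alpha,2)$-admissible. Below, $C_K$ depends only on $t$ and $K$.

**Lemma S2.** *For every $b\ge1$,*

$$P\big[J_s\{(w^b_\gamma)^{1/2}-(W^b_\gamma)^{1/2}\}^2\big]\le Cbh_s^2.\tag{S5}$$

*Suppose also that $Eh_s^2\le K\alpha^2$ with $0<\alpha\le1$, and that $b$ is $(\alpha,K)$-admissible at stage $s$. Then, for $0\le v\le1$ with $E(J_sv^2)\le\beta^2$,*

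$$E(J_s|w^b_\gamma-W_\gamma|v)\le C_K\Omega(\alpha,\beta).\tag{S6}$$

*Proof.* Let $y=(W_\gamma^b)^{1/2}$ and $y'=(w_\gamma^b)^{1/2}$, with predecessors $y_-,y_-'$. All four are at most $\sqrt b$. We have

$$\sqrt{d_s}\,y=\min(\sqrt{bd_s},\sqrt{z_\gamma}\,y_-),$$

and the same identity with primes. Put $\eta=|\sqrt{p_s'}-\sqrt{p_s}|$. Both $\sqrt{d_s}$ and $\sqrt{z_\gamma}$ differ from their primed versions by at most $\eta$. Thus

$$\sqrt{d_s}\,|y-y'|\le\sqrt{z_\gamma}\,|y_--y_-'|+2\sqrt b\,\eta.$$

Take $L_2(P)$ norms on $\{I_s=1\}$ and induct along the route. This proves (S5).

Let $\ell(x,x')=\min\{1,|\log(x'/x)|\}$, with value 1 if $xx'=0$. Then $x\ell(x,x')^2\le C(\sqrt x-\sqrt{x'})^2$. For each nonempty initial segment $\gamma_1$ of $\gamma$, ending at $k$, consider

$$\ell(z_{\gamma_1},z'_{\gamma_1}),\qquad \ell(d_k,d_k'),\qquad 1\{W^b_{\gamma_1}=b\}.$$

Each such function $u$ has $E(\zeta u^2)\le C_K\alpha^2$, with $\zeta=Z_{\gamma_1}$ for the first and $\zeta=J_k$ for the others. Let $\bar u$ be the sum of all these functions.

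If $\bar u<1$, then $W^b_\gamma=W_\gamma$. Clipping is a contraction on the log scale, so also $|\log(w^b_\gamma/W_\gamma)|\le\bar u$. If $\bar u\ge1$, use $w^b_\gamma\le2W_\gamma+2(y-y')^2$. In both cases,

$$|w^b_\gamma-W_\gamma|\le3W_\gamma\bar u+2(y-y')^2.$$

Lemma S1 handles the first term. For the second, (S5), the bound $(y-y')^2\le b$ and Cauchy–Schwarz give

$$E\{J_s(y-y')^2v\}\le C_K\,b\min(\alpha^2,\alpha\beta).$$

This is at most $C_K\Omega(\alpha,\beta)$ by admissibility and (S2). ∎

### A.3 Bias and fluctuation of the score

We use the norm of the sum space $L_1+L_2$,

$$\|G\|_{(n)}=\inf_{G=G'+G''}\big\{E|G'|+n^{-1/2}(EG''^2)^{1/2}\big\}.$$

By conditioning, both pieces may be taken to be functions of $G$. Hence, for an adapted sequence $G_1,\dots,G_n$ and an independent uniform index $\iota$,

$$E\Big|\frac1n\sum_i\{G_i-E(G_i\mid\text{past})\}\Big|\le2\|G_\iota\|_{(n)}.\tag{S7}$$

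Suppose $G_0$ is integrable and $E(\xi^2\mid G_0)\le4$ on $\{G_0\ne0\}$. Then there is a function $v\in[0,1]$ of $|G_0|$, vanishing at 0, such that

$$Ev^2\le1/n,\qquad\|G_0\xi\|_{(n)}\le4E(|G_0|v).\tag{S8}$$

Indeed, if $\Pr(G_0\ne0)\le1/n$, take $v=1\{G_0\ne0\}$. Otherwise choose $B$ so that $v=\min(1,|G_0|/B)$ has $Ev^2=1/n$. Splitting at $|G_0|=B$ bounds the norm by $2E(|G_0|v)+2B/n$, and $B/n=BEv^2\le E(|G_0|v)$.

**Lemma S3.** *Let $\alpha_s,\beta_s\in(0,1]$. For each $s$, suppose that $Eh_s^2\le K\alpha_s^2$, $E(J_s\rho_s^2)\le K\beta_s^2$, and $b_s$ is $(\alpha_s,K)$-admissible at stage $s$. Then*

$$E|P\phi(w,f)-\tau(P)|\le C_K\sum_s\Omega(\alpha_s,\beta_s),\tag{S9}$$

$$\|\phi(w,f)-\phi(W,m)\|_{(n)}\le C_K\sum_s\Omega(\alpha_s\vee\beta_s,n^{-1/2}).\tag{S10}$$

*Proof.* Put $\Delta_s=f_s-m_s$, so that $\Delta_{t+1}=0$. Collecting coefficients gives

$$\phi(W,f)-\phi(W,m)=\sum_\gamma\sigma_\gamma(Z_\gamma W_{\gamma^-}-J_sW_\gamma)\Delta_s.\tag{S11}$$

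This has mean zero by (5), and $P\phi(W,m)=\tau$. Therefore

$$P\phi(w,f)-\tau=\sum_\gamma\sigma_\gamma P\{J_s(w_\gamma-W_\gamma)\rho_s\}.$$

Now (S9) follows from (S6) with $v=|\rho_s|/2$.

For (S10), first replace $w$ by $W$. Each resulting term is $G_0\xi$, with $G_0=J_s(w_\gamma-W_\gamma)$ and $\xi=N_s(f)-f_s$. By (S8) and (S6), its norm is at most $C_K\Omega(\alpha_s,n^{-1/2})$.

Next apply (S8), with $\xi=1$, to each of the two parts of a summand in (S11). By (5), the norm of that part is at most $4E(J_sW_\gamma|\Delta_s|u)$. Here $u\in[0,1]$ is a function of $U_s$ with $E(\zeta u^2)\le1/n$, and $\zeta$ is $Z_\gamma$ or $J_s$. We have

$$|\Delta_s|\le|\rho_s|+E\{|N_s(f)-N_s(m)|\mid U_s,J_s=1\}.$$

Iterating this inequality with (5) gives

$$E(J_sW_\gamma|\Delta_s|u)\le\sum_{\gamma'}E(J_{s'}W_{\gamma'}|\rho_{s'}|u),$$

where $\gamma'$ runs over the routes that extend or equal $\gamma$, and $s'$ is the last stage of $\gamma'$. By Lemma S1, each term is at most $C_K\Omega(n^{-1/2},\beta_{s'})$. ∎

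## Web Appendix B. Proof of the multiple robustness

### B.1 Proof of Theorem 1

**Part (b).** The error equals

$$(\mathbb P_n-P)\{\phi(w,f)-\phi(W,m)\}+\{P\phi(w,f)-\tau\}.$$

Apply (S7) and Lemma S3, using $\alpha_s,\beta_s\ge n^{-1/2}$.

**Part (c).** Apply (S8) and (S3) to each weighted term of $\phi(W,m)$. The term $m_0-m_1$ has norm at most $2n^{-1/2}\le2\Omega(1,n^{-1/2})$. Conclude by (S7).

**Part (a).** Fix $\epsilon\in(0,1/2)$ and a stage $s$, and write $\alpha=\alpha_s$. Condition on the first fold, on the event $h_s\le\epsilon\alpha$, whose probability tends to one. By (S5), for every $b\ge1$ and every route ending at $k\le s$,

$$P\big\{J_k=1,\ |(w_\gamma^b)^{1/2}-(W_\gamma^b)^{1/2}|>\sqrt b/4\big\}\le C\epsilon^2\alpha^2.\tag{S12}$$

Let $B_\gamma(b)=\{J_k=1,\ w^b_\gamma\ge b/4\}$. These events decrease in $b$, because $w_\gamma^b/b$ is nonincreasing by (6).

Let $b^*$ be the least power of two that is at least $32\Phi(\epsilon^2\alpha^2)/(\epsilon^2\alpha^2)$. Outside the event in (S12), $B_\gamma(b^*)$ implies $W_\gamma\ge b^*/16$. Thus (S4) gives $P\{B_\gamma(b^*)\}\le C\epsilon^2\alpha^2$. By Markov's inequality, $b_s\le b^*$ with probability at least $1-C\epsilon^2$. Also $b^*\alpha^2\le64\Phi(\alpha^2)/\epsilon^2$.

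For each route, consider the largest power of two $b\le b^*$ with $P\{B_\gamma(b)\}>\alpha^2/\epsilon^2$, if there is one. By Chebyshev's inequality and $n\alpha^2\ge1$, its sample proportion exceeds $\alpha^2$ with probability at least $1-C\epsilon^2$. In that case Step 2 rejects this level and all smaller ones.

On the intersection of these events, $P\{B_\gamma(b_s)\}\le\alpha^2/\epsilon^2$ for all the routes considered. By (S12), $b_s$ is then $(\alpha,C/\epsilon^2)$-admissible. Condition on the first two folds and repeat the proof of (b) on the third. Since $\epsilon$ is arbitrary and $r_s=O_P(\beta_s)$, the expansion holds on each fold, and hence for their average.

**Part (d).** The limit law follows from (a). By (S10), on each fold the score minus $\phi(W,m)$ splits as $G'+G''$, with $P|G'|=o_P(n^{-1/2})$ and $PG''^2=o_P(1)$. The sample second moment of $G''$ tends to zero. So does that of $G'$, since $(\mathbb P_nG'^2)^{1/2}\le n^{1/2}\mathbb P_n|G'|$. The law of large numbers completes the proof. ∎

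### B.2 Proof of Corollary 1

Form $f_0$ by substituting the fits into (4), truncating all fitted means to $[-1,1]$. The triangle and Jensen inequalities show that Theorem 1(a) applies with $\beta_0=n^{-(c_\pi\wedge c_\mu\wedge c_g)}$ and $\beta_s=n^{-c_\mu}$ for $s\ge1$. By Example 1, $\Omega(n^{-x},n^{-y})\asymp n^{-(x\oplus y)}$. Since $\oplus$ is nondecreasing in each argument, $\mathrm{Rem}\asymp n^{-c(q)}$. ∎

## Web Appendix C. Proofs for known classes

Write $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, and let $p(Q)$, $m(Q)$ and $W(Q)$ be the nuisance functions of $Q$.

**Lemma S4.** *(a) For fixed $(p',f)$, the quantities $P(I_s|\sqrt{p_s'}-\sqrt{p_s}|^2)$ and $P(J_s\rho_s^2)$ are convex in $P$.*

*(b) Let $Q'\ll Q$. Under $Q'$, the probabilities $p(Q)$ have $h_t^2\le C\mathsf H^2(Q,Q')$. If $f$ has $\rho_s=0$ under $Q$, then under $Q'$ it has $Q'(J_s\rho_s^2)\le C\mathsf H^2(Q,Q')$.*

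*Proof.* The first quantity in (a) is the squared Hellinger distance between two measures that are linear in $P$. The second equals $\sup_uP[J_s\{2u(N_s(f)-f_s)-u^2\}]$, over bounded functions $u$ of $U_s$.

For (b), let $\nu,\nu'$ be finite measures and $\kappa,\kappa'$ Markov kernels. The triangle inequality and data processing give

$$\int\mathsf H^2(\kappa,\kappa')\,d\nu'\le4\mathsf H^2(\nu\otimes\kappa,\nu'\otimes\kappa').$$

Apply this to the label given $U_s$ on $\{I_s=1\}$, and to $N_s(f)$ given $U_s$ on $\{J_s=1\}$. For the latter, Cauchy–Schwarz shows that two laws with second moments at most 1 have means differing by at most $2\mathsf H$. ∎

### C.1 Proof of Theorem 2

We bound the Bayes risk under every finitely supported prior and then apply a minimax theorem. The argument combines online one-step estimation (van der Laan and Lendle, 2014), predictive mixtures (Yang and Barron, 1999) and chaining of mutual information (Asadi et al., 2018).

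**Step 1: an estimator for a given prior.** Draw $\mathbf P$ from the prior, and draw $V_1,\dots,V_n$ independently from $\mathbf P$. Let $\widehat P_i=E(\mathbf P\mid V_{<i})$. Let $\phi_i$ be the score built from $p(\widehat P_i)$ and $m(\widehat P_i)$, with all clipping levels equal to $b(\delta_0)$. Write $\phi_Q=\phi\{W(Q),m(Q)\}$. Then

$$\frac1n\sum_i\phi_i(V_i)-\tau(\mathbf P)-\mathbb P_n\varphi=B+M,\qquad B=\frac1n\sum_i\{\mathbf P\phi_i-\tau(\mathbf P)\}.$$

Here $M$ is the average of $G_i=(\phi_i-\phi_{\mathbf P})(V_i)$, each centered given $(\mathbf P,V_{<i})$.

**Step 2: a chain of mixtures.** Let $S\in\{-1,1\}$ be the sign of $B$. Let $T_l$, a function of $\mathbf P$, index a pair in the $l$th cover that approximates $\mathbf P$. Define

$$Q_{i,l}=E(\mathbf P\mid V_{<i},S,T_0,\dots,T_l),\qquad Q_{i,-1}=\widehat P_i,\qquad Q_{i,L+1}=\mathbf P.$$

These are finite mixtures, so they have overlap $\Phi$, and $Q_{i,l}\ll Q_{i,l-1}$ almost surely. With $\iota$ an independent uniform index, we claim that

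$$E\mathsf H^2(Q_{\iota,l},Q_{\iota,l-1})\le C\delta_l^2\qquad(0\le l\le L+1).\tag{S13}$$

The case $l=L+1$ is trivial. For $0\le l\le L$, let $\widetilde Q_{i,l}$ be the conditional law of $V_i$ given $(V_{<i},S,T_0,\dots,T_l)$. Put $\widetilde Q_{i,-1}=\widehat P_i$, and let $\widetilde Q_{i,L+1}$ be the law of $V_i$ given $(V_{<i},S,\mathbf P)$. The chain rule for mutual information gives

$$\sum_iE\,\mathrm{KL}(\widetilde Q_{i,l}\|\widetilde Q_{i,l-1})\le n\delta_l^2+\log2\qquad(0\le l\le L),$$

$$\sum_iE\,\mathrm{KL}(\widetilde Q_{i,L+1}\|\mathbf P)=I(S;V_1,\dots,V_n\mid\mathbf P)\le\log2.$$

The pair $(\widetilde Q_{i,l},Q_{i,l})$ is a conditional mean of $(\widetilde Q_{i,L+1},\mathbf P)$. Joint convexity and $\mathsf H^2\le\mathrm{KL}$ therefore give $\sum_iE\mathsf H^2(\widetilde Q_{i,l},Q_{i,l})\le\log2$. The triangle inequality and $n\delta_l^2\ge1$ prove (S13).

**Step 3: the bias.** Conditioning and telescoping give

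$$E|B|=E[S\{Q_{\iota,0}\phi_\iota-\tau(Q_{\iota,0})\}]+\sum_{l=0}^LE[S\{\tau(Q_{\iota,l})-\tau(Q_{\iota,l+1})\}].$$

By (S13), Lemma S4(b) and (S9), the first term is at most $C\Omega(\delta_0,\delta_0)$.

Fix $l$. Write $Q=Q_{\iota,l}$, $Q'=Q_{\iota,l+1}$ and $\mathcal G=\sigma(\iota,V_{<\iota},S,T_0,\dots,T_l)$. Put $\alpha_s=\alpha_{ls}\wedge\delta_{l+1}$ and $\beta_s=\beta_{ls}\wedge\delta_{l+1}$. Let $(p^\circ,f^\circ)$ be the pair indexed by $T_l$. By Lemma S4(a), it has the stated accuracy under both $Q$ and $Q'$.

Use the working probabilities $p(Q)$ and the levels $b(\alpha_s)$. Their error under $Q$ is zero. Under $Q'$, Lemma S4(b) and (S13) give $Eh_s^2\le C\delta_{l+1}^2$. The triangle inequality through $p^\circ$, together with $E(Q'\mid\mathcal G)=Q$, gives $Eh_s^2\le C\alpha_{ls}^2$. Thus $Eh_s^2\le C\al_s^2$ with $\al_s=\alpha_s$.

Let $s^*$ be the first stage with $\beta_{ls^*}\le\delta_{l+1}$, or $t+1$ if there is none. Take $f_s=f_s^\circ$ for $s\ge s^*$. For $s<s^*$, define $f_s$ backward as the regression of $N_s(f)$ under $Q$. Then $E(J_s\rho_s^2)\le C\beta_s^2$ under both $Q$ and $Q'$. For $s\ge s^*$ this follows from the accuracies $\beta_{ls}$ and $\beta_{ls^*}$ of the cover. For $s<s^*$ it follows from Lemma S4(b) and (S13).

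The resulting score $\phi^\dagger$ and the sign $S$ are $\mathcal G$-measurable, so $E\{S(Q'\phi^\dagger-Q\phi^\dagger)\}=0$. By (S9),

$$\big|E[S\{\tau(Q)-\tau(Q')\}]\big|\le E|Q\phi^\dagger-\tau(Q)|+E|Q'\phi^\dagger-\tau(Q')|\le C\sum_s\Omega(\alpha_s,\beta_s).$$

Summing over $l$ gives $E|B|\le C\mathcal R$.

**Step 4: the fluctuation.** Let $l$ attain the minimum in $\bar\delta$. Put $\widehat P=\widehat P_\iota$ and $\bar Q=E(\mathbf P\mid\iota,V_{<\iota},T_l)$. The chain rule gives $E\mathsf H^2(\bar Q,\widehat P)\le\bar\delta^2$. Let $\phi'$ be the score built from $\widehat P$, and $\phi^\circ$ the score built from the pair $T_l$, both with levels $b(\bar\delta)$. Evaluate the sequence

$$\phi_\iota,\quad\phi_{\widehat P},\quad\phi',\quad\phi_{\bar Q},\quad\phi^\circ,\quad\phi_{\mathbf P}$$

at $V_\iota$. Apply (S10) to the five successive differences, with the laws $\widehat P,\widehat P,\bar Q,\bar Q,\mathbf P$ respectively. In each case, that law is the conditional law of $V_\iota$ given variables that determine both scores. Lemma S4 and $\delta_0\le\bar\delta$ bound each norm by $C\Omega(\bar\delta,n^{-1/2})$. By (S7), the same bound holds for $E|M|$.

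**Step 5: removing the prior.** Clip the estimator to $[-3,3]$. Since $|\tau|\le2$, this increases its expected distance from $\tau+\mathbb P_n\varphi$ by at most $E(|\mathbb P_n\varphi|-1)_+$.

Split each weight according to whether it is at least $b=2n\Phi(1/n)$. This gives $\varphi=\varphi_1+\varphi_2$ with both parts centered. By (S4) and (2), $P|\varphi_1|\le C\Phi(1/n)$, while $P\varphi_2^2\le Cb$. The inequality $(|x+y|-1)_+\le|x|+y^2$ bounds the increase by $C\Phi(1/n)$, which is at most $C\mathcal R$ by (S2).

Let $\nu$ be a probability measure dominating $\mathcal M$. The estimators with values in $[-3,3]$ form a convex, weakly compact subset of $L_2(\nu^n)$. On it, $T\mapsto E_P|T-\tau-\mathbb P_n\varphi|$ is convex and norm continuous, hence weakly lower semicontinuous.

By Fan (1953), the minimum and supremum may be exchanged for a function that is convex and lower semicontinuous on a compact convex set, and affine in a second argument ranging over a convex set. Taking the finitely supported priors as the second set proves the first inequality of the theorem. The second follows from Theorem 1(c). ∎

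### C.2 Proof of Corollary 2

Take $\delta_l=2^ln^{-1/2}$ while this is at most 1. Let $\lambda=2/c^*-2$, so that $0<\lambda<2$. Products of nets for the component classes, together with (4), give covers of size $\delta_l$.

At stage 0, the probability and regression sides have exponents $c_e$ and $c_\pi\wedge c_\mu\wedge c_g$. At later stages, they have exponents $c_e\wedge c_\pi$ and $c_\mu$. The larger of the two is always at least $c^*/2$, so

$$\alpha_{ls}\wedge\beta_{ls}=O\{(n\delta_l^2)^{-1/\lambda}\}.$$

By Example 1, the $l$th term of $\mathcal R$ is at most a constant times

$$\delta_l^{1-2/q}\min\{\delta_l,(n\delta_l^2)^{-1/\lambda}\}.$$

This increases geometrically until $\delta_l\asymp n^{-c^*/2}$ and then decreases geometrically. Hence $\mathcal R=O(n^{-(1-1/q)c^*})$. Finally, $\Omega(1,n^{-1/2})=O(n^{-1/2})$. ∎

### C.3 Proof of Proposition 1

Call $F$ a *one-step curve* for $\gamma$ if $P(Z_\gamma u)\le F\{P(J_su)\}$ for all functions $u\in[0,1]$ of $U_s$. For concave $F$, this property passes to mixtures by Jensen's inequality. By (5), a route obeys the composition of its one-step curves.

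Every entry indicator occurs on a route whose predecessor is $\emptyset$, $(0)$ or $(1,\dots,s-1)$. The weights of these predecessors are at least 1 on their donors. So overlap $\Phi$ and (5) make $\Phi$ a one-step curve for every route.

The route $(0,1,\dots,s)$ can be ignored, since its weight is $\{1-\pi_1(1,X)\}W_{(1,\dots,s)}$. All other routes have at most $t$ steps, and $\Phi(x)\ge x$ on $[0,1]$. This proves the first claim.

Under the additional bounds, every step except a change of arm has one-step curve $1\wedge(x/\varepsilon^2)$. The second claim follows from $\Phi(Kx)\le K\Phi(x)$ for $K\ge1$. ∎

## Web Appendix D. Proofs of the lower bounds

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose $\tau$ is constant on each of two families of laws, with values that differ by $\Delta$. If $\mathbb Q_0,\mathbb Q_1$ are mixtures of their $n$-fold products, the minimax risk is at least $(\Delta/2)\int\min(d\mathbb Q_0,d\mathbb Q_1)$. Moreover,

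$$\int\min(d\mathbb Q_0,d\mathbb Q_1)\ge\frac1{2\{1+\chi^2(\mathbb Q_1\|\mathbb Q_0)\}}.$$

### D.1 Proof of Theorem 3

Aligned perturbations of a response probability and a regression appear in Robins et al. (2009), and finite orthogonal families appear in Hu and Simchi-Levi (2026). We place them on a design whose weights reproduce $\Phi$.

Choose a pair in (3) that attains at least half the supremum, and divide both functions by 4. Call the results $u$ and $v$. Let $M=\lfloor\exp(n\delta^2)\rfloor-1$, so that $M\ge\exp(n\delta^2)/3$.

Let $X=(\xi,\epsilon_1,\dots,\epsilon_M)$. Here $\xi$ has density $(1+\Phi')/2$ on $[0,1]$, and the $\epsilon_j$ are independent fair signs, independent of $\xi$. Put $\lambda=1/\{2(1+\Phi')\}$ and $\epsilon_0=0$. Under $P_j$, for $j=0,\dots,M$, generate an indicator $J$ and, when $J=1$, a sign $Y$, with

$$P_j(J=1,Y=y\mid X)=\tfrac12\lambda(\xi)\{1+\epsilon_ju(\xi)+y\epsilon_jv(\xi)\}.$$

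Embed this experiment in a trial as follows.

- If $s=0$, take $A=J$. Everyone completes, with $Y_t=JY$ and all earlier outcomes zero.
- If $s\ge1$, let $A$ be an independent fair coin. Treated participants complete with all outcomes zero. Controls have zero outcomes before visit $s$ and $R_s=J$. Those who respond at $s$ complete with $Y_s=\dots=Y_t=Y$.

**Part (a).** Mixing replaces $\epsilon_j$ by a function with values in $[-1,1]$. Hence the conditional probability of $J=1$ remains between $3\lambda/4$ and $5\lambda/4$. Every weight is either at most $8/3$, or equals the inverse of this probability, doubled when $s\ge1$.

For a weight of the second kind, take a test function in (2). Average it over the donors given $X$, and then over the fair signs, to obtain $\bar u(\xi)$. The left side of (2) is

$$\int\frac{1+\Phi'}2\,\bar u\le\Phi\Big(\int\bar u\Big),$$

and the donor mass is at least $(3/32)\int\bar u$. For a bounded weight, use $\Phi(x)\ge x\wedge1$. This proves (a).

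**Part (b).** For $j\ge1$ we have $dP_j/dP_0=1+\epsilon_j\zeta$. The function $\zeta$ does not depend on $j$, and under $P_0$ it is independent of the signs. Since $\lambda(1+\Phi')/2=1/4$ and $\lambda\le1/2$,

$$P_0\zeta^2\le\tfrac12\int u^2+\tfrac14\int v^2\le\delta^2.\tag{S14}$$

Take $(p',f)$ from $P_0$. The part of (S14) due to $J$ alone bounds the squared Hellinger error at each stage by $\frac12\int u^2\le\alpha^2$. This error is zero before stage $s$.

The only nonzero residual is $\rho_s=\epsilon_jv/(1+\epsilon_ju)$, and $P_j(J_s\rho_s^2)\le\frac13\int v^2\le\beta^2$.

**Part (c).** We have $\tau(P_0)=0$. All the alternatives share one value of $\tau$, with

$$|\tau(P_j)|=\int\frac{1+\Phi'}2\,\frac{uv}{1-u^2}\ge\frac{\Omega(\alpha,\beta)}{64}.$$

Orthogonality of the signs and (S14) give

$$\chi^2\Big(\frac1M\sum_{j=1}^MP_j^n\,\Big\|\,P_0^n\Big)=\frac{(1+P_0\zeta^2)^n-1}{M}\le3.$$

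Le Cam's method proves (c).

For the final assertion, take $u=0$ and use one alternative, with its sign replaced by the constant 1. Choose $0\le v\le1/4$ with $\int v^2\le1/n$ and $\int\Phi'v\ge\Omega(1,n^{-1/2})/8$. The same calculations give a separation of at least $\Omega(1,n^{-1/2})/16$ and a $\chi^2$ divergence of at most 3. ∎

### D.2 Proof of Theorem 4

Set $x_t=1/(4n)$ and $x_{s-1}=\Phi(x_s)$. Put $\lambda_s=x_s/x_{s-1}\in(0,1]$ and $\kappa_s=4^{s-t}$.

Let $X=(X_1,X_2)$, where $X_1$ is Bernoulli$(x_0)$ and $X_2$ is uniform on $M$ cells. Let $A$ be a fair coin, with all three variables independent. Treated participants and those with $X_1=0$ complete with all outcomes zero. The other controls are *open* until they record a nonzero outcome. After that they complete and repeat the same outcome.

For each cell and each $s<t$, independently mark the cell at $s$ with probability $\lambda_s/2$. The marks and a sign $\sigma$ determine the behavior of an open control.

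- At $s<t$ in a marked cell, the participant responds. With probability $1/2$, $Y_s=0$. Otherwise $Y_s$ is a sign with mean $-2\sigma\kappa_s$.
- At $s<t$ in an unmarked cell, the participant responds with probability $\lambda_s/(2-\lambda_s)$. The outcome is then a sign with mean $\sigma\kappa_s$.
- At $s=t$, the participant responds with probability $\lambda_t$, and $Y_t=\sigma$.

**Regressions.** Since $\kappa_{s+1}/2-\kappa_s=\kappa_s$, backward induction gives $m_s=\sigma\kappa_s$ on open histories, whatever the marks. Thus $m$ depends only on $\sigma$, and $\tau=-\sigma\kappa_1x_0$.

**Overlap.** Restrict the marks to the event that, for every $s$, the fraction of cells marked at all visits before $s$ is at most $2x_{s-1}/x_0$. The probability of this event tends to one as $M\to\infty$.

Routes that change arm have weight zero. All other weights equal 2, except after an open control responds in an unmarked cell or at visit $t$. This happens at most once per participant. The group for which it happens at visit $s$ has weight at most $4/\lambda_s$ and total weighted mass at most $2x_{s-1}$. If a test function has donor mass $x$, the left side of (2) is therefore at most

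$$2x+\sum_{s=1}^t\min(4x/\lambda_s,\ 2x_{s-1})\le(4t+2)\Phi(x).$$

The last inequality uses concavity, in the form $\Phi(x_s)\min(1,x/x_s)\le\Phi(x)$.

**Indistinguishability.** As $M\to\infty$, the sampled cells are distinct with probability tending to one. With unrestricted marks and given distinct cells, the remaining data are independent draws from the law averaged over the marks.

Under that law, an open control at $s<t$ responds and stays open with probability $\lambda_s/4$. The probability of recording a nonzero outcome does not depend on $\sigma$. That outcome is symmetric, because

$$\frac{\lambda_s}4(-2\sigma\kappa_s)+\frac{\lambda_s}2\,\sigma\kappa_s=0.$$

So the averaged law depends on $\sigma$ only through open controls who respond at visit $t$. Their probability is at most $x_0\prod_s\lambda_s=1/(4n)$. After restricting the marks, the sample mixtures for $\sigma=\pm1$ are therefore within total variation $1/4+o(1)$.

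For large $M$, Le Cam's method gives a risk of at least $\kappa_1x_0/2$. By concavity, $x_0\ge\Phi^{\circ t}(1/n)/4$. This proves the first claim.

For the second claim, apply the first with $\Phi(x)=1\wedge x^\theta$ to obtain the lower bound $n^{-\theta^t}$. The two-law model of Theorem 3 gives the lower bound $n^{-1/2}$.

For the upper bound, Proposition 1 shows that all finite mixtures have overlap $1\wedge K'x^{\theta^t}$ for some constant $K'$. The two regression systems form a cover of size $n^{-1/2}$, with $\alpha_s=1$ and $\beta_s=n^{-1/2}$. Theorem 2 and Example 1 then give the matching rate. ∎
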